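# The Complexity of Learning Deterministic Regular Expressions with Repeated Letters

Claude

*Autonomous unpublished manuscript*

**Abstract** A regular expression or automaton is *descriptive* of a sample if, within its class, its language is an inclusion-minimal superset of the sample. Freydenberger and Kötzing gave fast algorithms for descriptive expressions in which each letter occurs once. They asked whether efficient algorithms also exist for deterministic expressions and automata with $k$ occurrences of each letter.

We answer both of their questions negatively, unless $\mathsf P=\mathsf{NP}$. Computing a descriptive automaton or expression from a sample is NP-hard for every $k\ge2$. Computing a descriptive expression from an automaton is NP-hard for every $k\ge 3$.

We then show that learning becomes efficient if one bounds the *total* number $d$ of repeated occurrences. A descriptive automaton can be computed in time $2^{O(d^3)}$ times a fixed polynomial. For every fixed $d$, deterministic expressions can be identified from positive examples with polynomial time and data.

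**Keywords** descriptive generalization, $k$-occurrence regular expression, deterministic regular expression, DTD inference, fixed-parameter tractability

## 1 Introduction

The present paper continues the work on XML schema inference by Bex et al. [1,2] and by Freydenberger and Kötzing [8]. Inferring a DTD comes down to the following task. From a finite sample $S$ of words, compute a concise deterministic regular expression whose language contains $S$ and little else.

Conciseness is usually measured by how often a letter may occur. In a *$k$-occurrence regular expression* ($k$-ORE), each letter occurs at most $k$ times. In a *$k$-occurrence automaton* ($k$-OA), each letter labels at most $k$ states. For $k=1$, these are called SOREs and SOAs. Bex et al. [1] show that deterministic $k$-OREs are learnable in the limit, in time exponential in the size of the alphabet. For practical use, they propose the heuristic `iDREGEX`, which infers a $k$-OA and translates it into a $k$-ORE.

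Descriptive generalization [9] makes "little else" precise: No hypothesis of the class may lie strictly below the output and still contain the sample. For $k=1$, a descriptive automaton is easy to compute [10], and the algorithm `Soa2Sore` of [8] turns it into a descriptive expression. Two questions are singled out in [8] as the most interesting ones left open.

- *Question 1.* Can a descriptive deterministic $k$-ORE be computed efficiently from a deterministic $k$-OA?
- *Question 2.* Can a descriptive deterministic $k$-OA be computed efficiently from a sample?

Our first contribution is that each question has a positive answer if and only if $\mathsf P=\mathsf{NP}$. For learning from samples, hardness starts at $k=2$. It is even NP-hard to decide whether a second occurrence of each letter allows one to improve on the descriptive SORE by a single word.

Our second contribution is an extension beyond single occurrences that is efficient. Define the *surplus* of an expression or automaton as the number of letter occurrences minus the number of distinct letters. Surplus 0 means single occurrences, and surplus 1 already admits exponentially many ways of distributing the edges of a SOA. For bounded surplus, we compute descriptive automata, and we translate automata into equivalent deterministic expressions whenever this is possible. The translations in [1,8] are only guaranteed to be exact when the input is already the position automaton of the target.

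| Task | $k=1$ | $k=2$ | $k\ge3$ | surplus at most $d$ |
|---|---|---|---|---|
| sample to automaton | polynomial [10] | NP-hard (Thm. 7) | NP-hard (Thm. 7) | fixed-parameter tractable (Thm. 14) |
| sample to expression | polynomial [8] | NP-hard (Thm. 12) | NP-hard (Cor. 11) | polynomial, given enough data (Thm. 18) |
| $k$-OA to expression | polynomial [8] | open | NP-hard (Cor. 11) | polynomial, if an equivalent one exists (Thm. 17) |

**Table 1** The complexity of computing descriptive deterministic hypotheses.

Classical hardness results for learning automata [12,14] rely on negative examples. For positive examples, Bordais and Neider [3] prove that it is NP-hard to minimize the *number* of short words accepted by a DFA of given size. As they point out, this does not imply hardness of inclusion-minimality. Czerwiński et al. [7] study definability by deterministic expressions of unrestricted size. Niewerth [13] shows that minimizing the total size of such an expression is NP-complete. This is the closest precedent for Theorem 9, and we claim no novelty for the conflict between optional prefixes that underlies that theorem.

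Section 2 provides the definitions. Sections 3 and 4 contain the lower bounds for automata and expressions, Sections 5 and 6 contain the algorithms, and Section 7 lists what remains open.

## 2 Preliminaries

We write $\subset$ for proper inclusion and $\Sigma^{\le m}$ for the set of words of length at most $m$. A *sample* is a finite non-empty language. For a language $L$, let $\mathrm{first}(L)$ be the set of first letters of its words. Alphabets are part of the input.

### 2.1 Introducing $k$-OA, $k$-ORE, Surplus

**Definition 1** An *occurrence automaton* (OA) is a finite directed graph. It has a vertex `src` without incoming edges, labeled $\triangleright$, and a vertex `snk` without outgoing edges, labeled $\triangleleft$. The other vertices are *states* and are labeled with letters. The language $\mathcal L(A)$ consists of the words spelled by the states on *accepting paths*, i.e., paths from `src` to `snk`. States on no accepting path are always deleted.

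An OA is *deterministic* if no vertex has two successors with the same label. It is a *$k$-OA* if each letter labels at most $k$ states. Its *surplus* is the number of states minus the number of letters that label them. The set of letters that label more than one state is $\mathrm{rep}(A)$.

If $p\to q$ is an edge, we say that $p$ *sees* $q$, and also that $p$ sees the label of $q$. A vertex is *final* if it sees `snk`. In a deterministic OA, $p\cdot x$ denotes the vertex reached from $p$ by reading $x\in\Sigma^*\cup\Sigma^*\triangleleft$. If it exists, $x$ is *readable from* $p$. For $p=\mathtt{src}$, we just say *readable*. For deterministic OAs, $\mathcal L(B)\subseteq\mathcal L(A)$ holds if and only if every word that is readable in $B$ is readable in $A$.

The 1-OA $\mathrm{SOA}(S)$ has an edge $a\to b$ for each factor $ab$ of a word in $\triangleright S\triangleleft$.

Expressions are built from letters and $\varepsilon$ with binary union, binary concatenation, $?$ and $^+$. We write $\alpha^*$ for $\alpha^+?$, and a set of letters stands for the union of its elements. The letter occurrences of $\alpha$ are its *positions*. Let $\mathrm{first}(\alpha)$ and $\mathrm{last}(\alpha)$ be the sets of positions that can begin and end a word. Call $\alpha$ *nullable* if $\varepsilon\in\mathcal L(\alpha)$.

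**Definition 2** The *position automaton* $\mathrm{Pos}(\alpha)$ has the positions of $\alpha$ as states. Each subexpression $\gamma\delta$ creates the edges $\mathrm{last}(\gamma)\times\mathrm{first}(\delta)$, and each subexpression $\gamma^+$ creates $\mathrm{last}(\gamma)\times\mathrm{first}(\gamma)$. Moreover, `src` sees $\mathrm{first}(\alpha)$, the positions in $\mathrm{last}(\alpha)$ are final, and `src` is final if $\alpha$ is nullable.

The expression $\alpha$ is *deterministic* if $\mathrm{Pos}(\alpha)$ is, and it is a *$k$-ORE* if $\mathrm{Pos}(\alpha)$ is a $k$-OA. Its *surplus* is that of $\mathrm{Pos}(\alpha)$.

The accepting paths of $\mathrm{Pos}(\alpha)$ are the words that $\alpha$ generates when its positions are regarded as distinct letters. Substituting $\varepsilon$ for a position erases it from these paths. Substituting $\emptyset$ discards the paths through it. Afterwards, $\emptyset$ can be eliminated without changing the remaining paths, if there are any.

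The following facts are standard; compare the orbit property in [5].

**Lemma 3** *Let $\alpha$ be an expression.*

1. *Let $X$ be the set of positions of a subexpression $\gamma$. For each vertex outside $X$, its set of successors in $X$ is empty or $\mathrm{first}(\gamma)$, and its set of predecessors in $X$ is empty or $\mathrm{last}(\gamma)$.*
2. *Each strongly connected component of $\mathrm{Pos}(\alpha)$ that contains a cycle is the set of positions of a subexpression $\gamma^+$.*

*Proof.* If $\gamma$ is a subexpression of $\eta$, then $\mathrm{first}(\eta)\cap X$ is empty or $\mathrm{first}(\gamma)$, and likewise for $\mathrm{last}$. This gives (1). Edges created by concatenations lead from left to right, so every cycle stays inside a maximal subexpression $\gamma^+$. Every position of $\gamma$ lies on a path from $\mathrm{first}(\gamma)$ to $\mathrm{last}(\gamma)$, so these positions are strongly connected. This gives (2). □

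### 2.2 Descriptivity

**Definition 4** Let $\mathcal D$ be a class of expressions or automata, called *hypotheses*. A hypothesis $\delta$ is *descriptive* of a language $S$ if $S\subseteq\mathcal L(\delta)$ and no $\gamma\in\mathcal D$ satisfies $S\subseteq\mathcal L(\gamma)\subset\mathcal L(\delta)$.

Letters that do not occur in $S$ can be deleted from a hypothesis, so we assume that there are none. We call a search problem NP-hard if a polynomial-time algorithm for it implies $\mathsf P=\mathsf{NP}$. For our problems, the converse holds by the counting argument of [3].

**Proposition 5** *If $\mathsf P=\mathsf{NP}$, then for every $k$, descriptive deterministic $k$-OAs and $k$-OREs can be computed in polynomial time from samples and from deterministic automata.*

*Proof.* Let $n$ be the number of letters. Hypotheses may be assumed to have size polynomial in $kn$; for expressions, see the proof of [1, Theorem 3.1]. Determinism and inclusion can be tested in polynomial time. Inequivalent hypotheses differ on a word of length at most $(kn+2)^2$. Hence, among the hypotheses that contain the input language, one with the fewest words up to this length is descriptive. These words can be counted in polynomial time, so binary search with an NP oracle finds such a hypothesis. □

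Two of our reductions use the following scheme.

**Lemma 6** *Let $\mathcal D$ be a class of deterministic OAs or expressions. Suppose that from each 3-CNF formula $\varphi$, one can compute in polynomial time a sample $S$ such that, for $U:=\mathcal L(\mathrm{SOA}(S))$,*

- *(A) if $\varphi$ is satisfiable, some $\delta\in\mathcal D$ has $S\subseteq\mathcal L(\delta)\subset U$;*
- *(B) if $\varphi$ is unsatisfiable, every $\delta\in\mathcal D$ with $S\subseteq\mathcal L(\delta)$ has $U\subseteq\mathcal L(\delta)$.*

*Then it is NP-hard to decide whether a hypothesis as in (A) exists, and it is NP-hard to compute a descriptive hypothesis.*

*Proof.* The first claim is immediate. The language of a descriptive hypothesis contains $U$ if and only if $\varphi$ is unsatisfiable, and this inclusion can be tested in polynomial time. □

## 3 Descriptive $k$-OAs

This section answers Question 2.

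**Theorem 7** *Let $k\ge2$. Computing a descriptive deterministic $k$-OA for a sample $S$ is NP-hard. So is deciding whether a deterministic $k$-OA $B$ with $S\subseteq\mathcal L(B)\subset\mathcal L(\mathrm{SOA}(S))$ exists.*

Without negative examples, we cannot prescribe which word a hypothesis has to reject. We therefore need a sample for which *every* possible rejection reveals a satisfying assignment.

### 3.1 Parity Tests

Fix a 3-CNF formula $\varphi$. Let $C$ consist of its variables and one further letter $c$. Introduce the letters $Z:=\{z_u\mid u\in C^{\le4}\}$, and write $z$ for $z_\varepsilon$.

Let $\sigma$ be an assignment, extended by making $c$ true. It defines an action of $C\cup Z$ on $\{0,1\}$:

- True letters of $C$ swap 0 and 1, and false letters fix both.
- If $u$ has an even number of occurrences of true letters, then $z_u$ is a *reset*, i.e., it maps both values to 0. Otherwise, $z_u$ fixes both.

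A word is *even* if it maps 0 to 0. Note that $z$ is always a reset. For a variable $t$, define $z(t):=z_{ct}$ and $z(\neg t):=z_t$. Then $z(\ell)$ is a reset exactly if the literal $\ell$ is true.

Let $W$ be a set with $C\subseteq W\subseteq C^{\le4}\setminus\{\varepsilon\}$. The elements of $W\cup Z$ are called *blocks*. The *tests* for $W$ are the following sequences of blocks, where $u$ ranges over $W$:

- (T1) $(y)$ for each $y\in Z$;
- (T2) $(u,z_u,u)$;
- (T3) $(u,z(\ell_1),z(\ell_2),z(\ell_3))$ for each clause $\ell_1\vee\ell_2\vee\ell_3$;
- (T4) $(t,u,z_{ct},t,u,z_u)$ for each variable $t$.

**Lemma 8**

1. *If $\sigma$ satisfies $\varphi$, the concatenation of each test is even.*
2. *Assign an arbitrary map on $\{0,1\}$ to each block. If every test maps 0 to 0 and some block maps 0 to 1, then $\varphi$ is satisfiable.*

*Proof.* (1) Letters of $Z$ fix 0, which settles (T1). In (T2), either $u$ is even and the value stays 0, or $u$ swaps twice while $z_u$ does nothing. In (T3), one of the last three letters is a reset. In (T4), if $u$ is even, the last letter is a reset. Otherwise, $u$ swaps and $z_u$ does nothing. If $t$ is true, the reset $z_{ct}$ is then followed by two swaps. If $t$ is false, only the two copies of $u$ have an effect.

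(2) By (T1), all letters of $Z$ fix 0. So some $u\in W$ maps 0 to 1. By (T2), $z_u$ fixes 1. Call a literal $\ell$ *active* if $z(\ell)$ maps 1 to 0, and hence is constantly 0. By (T3), every clause has an active literal.

Assume that both $t$ and $\neg t$ are active. As $z_t$ is constantly 0, the test $(t,z_t,t)$ shows that $t$ fixes 0. As $z_{ct}$ is constantly 0, the last three blocks of (T4) produce the values $0,1,1$. This is a contradiction. Hence, all active literals can be made true. □

### 3.2 Proof of Theorem 7

Let $W:=C$. Take new letters $a,h$, and put $\Delta:=C\cup Z\cup\{a\}$. Let $S'\subseteq\Delta^*$ consist of

1. the words in $\Delta^{\le k}z$;
2. the words in $\Delta^{\le k-1}\setminus a^{k-2}C$;
3. the words $a^{k-2}x_1a^{j_1}\cdots x_ma^{j_m}$, where $(x_1,\dots,x_m)$ is a test and $0\le j_i\le k-2$.

Encode $x_1\cdots x_m$ as $hx_1h\cdots x_mh$, and let $S$ be the encoding of $S'$. For fixed $k$, this sample has polynomial size, and $U=h(\Delta h)^*$. We verify the conditions of Lemma 6.

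*Condition (A).* Let $\sigma$ satisfy $\varphi$. Build a DFA over $\Delta$ from the states $0,1$ and a chain of $k-2$ further states that leads to 0. It starts at the beginning of the chain, or in 0 if $k=2$. The letter $a$ advances along the chain and fixes 0 and 1. All other letters fix the chain states and act on $\{0,1\}$ according to $\sigma$. Only state 1 rejects.

This DFA accepts the words in (1), as $z$ is a reset. It accepts those in (2), as only words in $a^{k-2}C$ can reach 1 within $k-1$ steps. It accepts those in (3) by Lemma 8(1). It rejects $a^{k-2}c$.

To accept the encoded language, use states $(x,q)$ labeled $x$, for $x\in\Delta\cup\{h\}$ and each DFA state $q$. The edges are $(h,q)\to(x,q\cdot x)\to(h,q\cdot x)$ for $x\in\Delta$, together with the evident edges at `src` and `snk`. This is a deterministic $k$-OA.

*Condition (B).* Let $B$ be a deterministic $k$-OA with $S\subseteq\mathcal L(B)$ and $U\not\subseteq\mathcal L(B)$. We show that $\varphi$ is satisfiable.

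The states labeled $h$ form a partial DFA over $\Delta$ with at most $k$ states, in which $x$ leads from $q$ to $q\cdot xh$. By (1), all transitions of its reachable states are defined. It rejects some word, so a shortest rejected word has length at most $k-1$. By (2), this word is $a^{k-2}t$ with $t\in C$. Its run visits $k$ distinct states $q_0,\dots,q_{k-2},f$, where $f$ rejects. There are no other states.

Let 0 stand for $q_{k-2}$ and 1 for $f$. A block maps a value to 1 if it leads from the corresponding state to $f$, and to 0 otherwise. Then $t$ maps 0 to 1.

Given a test, choose the exponents in (3) from left to right. If $x_i$ leads to $f$, let $j_i:=0$. If it leads to $q_r$, let $j_i:=k-2-r$. After each factor $x_ia^{j_i}$, the DFA is in the state that stands for the current value. As the word is accepted, the test maps 0 to 0. By Lemma 8(2), $\varphi$ is satisfiable. □

## 4 Descriptive $k$-OREs

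We first treat $k\ge3$, which answers Question 1. The case $k=2$ needs a different argument.

### 4.1 Three or More Occurrences

**Theorem 9** *Let $k\ge3$. Deciding whether the language of a SOA is defined by a deterministic $k$-ORE is NP-complete, even if all its words have length at most 2.*

**Example 10** In $b_1?(x\mid e_1)\mid b_2(x\mid e_2)\mid e_2$, the first occurrence of $x$ serves both $b_1x$ and $x$. The second cannot be shared in the same way, as making $b_2$ optional would destroy determinism. The reduction turns such conflicts into an exact cover problem.

*Proof of Theorem 9.* Membership in NP follows as in Proposition 5. For hardness, we use the following NP-complete problem [11, LO4]. Given variables $1,\dots,n$ and a set $X$ of clauses, each a set of three variables, is there a set $I$ of variables that meets each clause exactly once?

We use the clauses as letters. For $i\le n$, let $X_i$ be the set of clauses that contain $i$. For $n<i\le n+k-3$, let $X_i:=X$. Each clause lies in exactly $k$ of these sets. With new letters $b_i,e_i$, put $Y_i:=X_i\cup\{e_i\}$ and
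$$L:=X\cup\{e_1,\dots,e_n\}\cup\bigcup_{i=1}^{n+k-3}b_iY_i .$$
Then $\mathrm{SOA}(L)$ accepts exactly $L$.

If $I$ is a solution, take the union of $b_i?Y_i$ for $i\in I$, of $b_iY_i$ for all other indices $i$, and of $e_i$ for $i\in\{1,\dots,n\}\setminus I$. This is a deterministic $k$-ORE for $L$.

Conversely, let $\alpha$ be a deterministic $k$-ORE for $L$. As $L$ is finite, no position lies under a $^+$. Each $b_i$ has just one position, since it only occurs at the start of words.

Consider a subexpression $\gamma\delta$ with positions on both sides. Neither side generates a word of length 2. Hence, every position of $\gamma$ sees every position of $\delta$, and no two such concatenations are nested. The successors of $b_i$ are therefore the positions of a subexpression $\delta_i$, and they all belong to $\mathrm{first}(\delta_i)$. Any two of the $\delta_i$ are equal or disjoint, and the letters $e_i$ rule out equality.

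Consequently, the $\delta_i$ contain all $k$ positions of each clause. By Lemma 3(1), `src` sees all or none of the positions of $\delta_i$. Let $I$ be the set of indices for which it sees all. If $i\in I$, then $e_i\in L$, so $i\le n$. As `src` sees exactly one position of each clause, $I$ is a solution. □

Following [1], an algorithm *learns* a class of expressions if it has two properties. It maps each sample $S$ to an expression of the class whose language contains $S$. Moreover, each $\alpha$ in the class has a *characteristic sample* $S_\alpha\subseteq\mathcal L(\alpha)$ such that the output is equivalent to $\alpha$ whenever $S_\alpha\subseteq S\subseteq\mathcal L(\alpha)$.

**Corollary 11** *Let $k\ge3$. Computing a descriptive deterministic $k$-ORE is NP-hard, both from a SOA and from a sample. Unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm learns the deterministic $k$-OREs.*

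*Proof.* Run the algorithm on $\mathrm{SOA}(L)$ or on the sample $L$. In each case, the output defines $L$ if and only if some deterministic $k$-ORE does. □

### 4.2 Two Occurrences

**Theorem 12** *Computing a descriptive deterministic 2-ORE for a sample $S$ is NP-hard. So is deciding whether a deterministic 2-ORE $\beta$ with $S\subseteq\mathcal L(\beta)\subset\mathcal L(\mathrm{SOA}(S))$ exists. Both claims hold even if $\mathcal L(\mathrm{SOA}(S))$ is a SORE language.*

To express the parity action with a 2-ORE, we let letters follow each other without a separating $h$. A 2-OA could then reject some long word of distinct letters that happens to be missing from the sample. The next lemma prevents expressions from doing so.

**Lemma 13** *Let $\beta$ be a deterministic 2-ORE over $\Sigma$, and let $s$ be a vertex of $\mathrm{Pos}(\beta)$ from which all words in $\Sigma^{\le5}$ are readable. Then every position that is reachable from $s$ has distance at most 5 from $s$.*

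*Proof.* Assume that $s\to v_1\to\dots\to v_6$ is a shortest path to a position $v_6$. All vertices at distance at most 4 see every letter. For $3\le j\le6$, let $u_j$ be the successor of $s$ with the same label as $v_j$. Then $u_j$ and $v_j$ are the two positions of this letter, so $u_3,\dots,u_6$ are distinct.

A vertex at distance at most $j-2$ cannot see $v_j$, so it sees $u_j$. In particular, all $u_i$ see all $u_j$, and none of them sees $v_3$ or $v_4$.

A minimal subexpression that contains at least two of the $u_j$ contains exactly two. It divides the positions into two sides, inside and outside. By Lemma 3(1), if $p\to q$ and $p'\to q'$ cross between the sides in the same direction, then $p\to q'$ is an edge.

If $v_2\to v_3$ or $v_3\to v_4$ crossed, some $u_j$ would therefore see $v_3$ or $v_4$. So $v_2,v_3,v_4$ lie on one side. Let $u_i,u_j$ with $i<j$ lie on the other side. The edge $v_{i-1}\to u_j$ crosses, and some edge $u_l\to u_i$ crosses in the same direction. Hence, $v_{i-1}$ sees both $u_i$ and $v_i$, contradicting determinism. □

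*Proof of Theorem 12.* We use Section 3.1 with $W:=C^{\le4}\setminus\{\varepsilon\}$. Let $Z':=Z\cup\{h\}$ and $\Sigma:=C\cup Z'$, where $h$ fixes 0 and 1. Let $S_0$ consist of

1. the words $x_1h\cdots x_mh$ for all tests $(x_1,\dots,x_m)$;
2. the words $y$ and $xxy$ for $x\in\Sigma$ and $y\in Z'$;
3. the words $u\,h\,z_u\,h\,u\,y$ for $u\in W$ and $y\in Z'$.

Define $S:=S_0\cup\Sigma^{\le6}\,zh\,(S_0\cup\{\varepsilon\})$. Then $U=\Sigma^*Z'$, which is the language of the SORE $(C^*Z')^+$. Again, we apply Lemma 6.

*Condition (A).* Let $\sigma$ satisfy $\varphi$. Let $C_1$ and $C_0$ be the sets of true and false letters, let $Z_0$ be the set of resets, and put $Z_1:=Z'\setminus Z_0$. Consider the 2-ORE
$$\Big(\big(C_0\mid C_1\,(C_0\mid Z_1)^*\,(C_1\mid Z_0)\big)^*\,Z'\Big)^+ .$$
Each vertex other than `snk` sees either the first $C_0$, the first $C_1$ and $Z'$, or the four remaining sets. So the expression is deterministic. The two cases correspond to the values 0 and 1, and the language is $\{wy\mid w\text{ even},\ y\in Z'\}$.

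This language contains $S$, by Lemma 8(1) and because $xx$ and all words that end in $z$ are even. It is contained in $U$ and misses $ch$.

*Condition (B).* Let $\varphi$ be unsatisfiable, and let $\beta$ be a deterministic 2-ORE with $S\subseteq\mathcal L(\beta)$. All words in $\Sigma^{\le6}$ are readable in $\mathrm{Pos}(\beta)$. By Lemma 13, every vertex other than `snk` sees every letter. It remains to show that all positions with a label in $Z'$ are final.

Let $O$ be a strongly connected component of positions from which no other position is reachable. It contains a position of every letter. By Lemma 3(2), it is the set of positions of a subexpression $\gamma^+$.

*Claim 1. All final positions in $O$ have the same successors.*

By Lemma 3(1), they lie in $\mathrm{last}(\gamma)$, so they see $\mathrm{first}(\gamma)$. Let $x\in\Sigma$. If $\mathtt{src}\cdot x\in O$, this position lies in $\mathrm{first}(\gamma)$, and they all see it. Otherwise, $O$ contains only one position of $x$, and they all see that one. □ (for Claim 1)

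*Claim 2. All positions in $O$ with a label in $Z'$ are final.*

Choose $v\in\Sigma^{\le5}$ with $\mathtt{src}\cdot v\in O$, and let $q:=\mathtt{src}\cdot vzh$. Then $q$ is final, and so is $q\cdot w$ for every $w\in S_0$.

Assume that the claim fails. Take a shortest word $uy$ with $y\in Z'$ such that $q\cdot uy$ is not final. By Lemma 13, $|u|\le4$, and by (2), $u\neq\varepsilon$. A prefix of $u$ that ends in $Z'$ would lead to a final position, and by Claim 1 it could be removed. Hence, $u\in W$.

Let $f:=q\cdot uhz_uh$. By (3), $f\cdot uy$ is final, while $q\cdot uy$ is not. By Claim 1, $f$ is not final. So $q$ and $f$ are the two positions of $h$.

Let them stand for 0 and 1, and let each block $x$ act by $r\mapsto r\cdot xh$. By (1), every test maps 0 to 0. One of the blocks $u$ and $z_u$ maps 0 to 1. By Lemma 8(2), $\varphi$ is satisfiable, a contradiction. □ (for Claim 2)

Finally, let $p\notin O$ have a label $y\in Z'$. If $p=\mathtt{src}\cdot y$, it is final by (2). Otherwise, a shortest path to $p$ begins with $\mathtt{src}\to r\to r'$, where $r,r'\notin O$. As `src` does not see $r'$, it sees the other position of that letter. This position lies in $O$, hence in $\mathrm{first}(\gamma)$, and $r$ does not see it. By Lemma 3(1), $r$ sees no position in $O$.

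Each letter has at most one position outside $O$, so $r$ sees all of these, including $r$ and $p$. If $x$ is the label of $r$, then $p=\mathtt{src}\cdot xxy$, which is final by (2). □

## 5 Descriptive Automata with Small Surplus

The hypotheses in our reductions repeat many different letters. We now show that for automata, this is the only source of hardness. Let $\mathcal A_{k,d}$ be the class of deterministic $k$-OAs with surplus at most $d$. Choosing $k=d+1$ leaves only the bound on the surplus.

### 5.1 The Algorithm

Fix a sample $S$ over $\Sigma$. An automaton is *pruned* if it accepts $S$ and each of its edges is used by a word of $S$. Deleting unused edges and states preserves membership in $\mathcal A_{k,d}$. A *refinement* of $A$ is a pruned $B\in\mathcal A_{k,d}$ with $\mathcal L(B)\subseteq\mathcal L(A)$. A *sample prefix* is a prefix of a word of $S$.

The algorithm tries to forbid short continuations of sample prefixes, in order of length. Its subroutine $\mathrm{exclude}(A,w,e)$ looks for a refinement of $A$ in which $we$ is not readable.

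**Algorithm 1:** `Sample2Koa`

```
1  A ← SOA(S)
2  for j = 0 to 2d(d+1) do
3      R ← rep(A)
4      foreach sample prefix v, word u ∈ R^j, symbol e ∈ Σ ∪ {◁} do
5          if vue is readable in A and exclude(A, vu, e) returns B then
6              A ← B
7  return A
```

**Theorem 14** *On a sample $S$ of size $N$, `Sample2Koa` computes an automaton that is descriptive of $S$ within $\mathcal A_{k,d}$, in time $2^{O(d^3)}N^{O(1)}$.*

**Example 15** Let $S=\{abaa\}$, $k=2$ and $d=1$. The three occurrences of $a$ can be distributed over two states in three ways. The resulting languages are $aba^+$, $a(ba)^*a$ and $a(baa)^*$, and each of them is minimal. If the algorithm first excludes $a\triangleleft$, it obtains one of the first two.

### 5.2 Proof of Theorem 14

We begin with the subroutine.

**Lemma 16** *Let $A\in\mathcal A_{k,d}$ be pruned, and let $we$ be readable in $A$, where $w\in\Sigma^*$ and $e\in\Sigma\cup\{\triangleleft\}$. There is a procedure $\mathrm{exclude}(A,w,e)$ with running time $2^{O(d^3)}(N+|w|)^{O(1)}$ that either fails or returns a refinement of $A$ in which $we$ is not readable. It does not fail if some refinement reads $w$ but not $we$.*

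*Proof.* We define a recursive procedure $\mathrm{try}(D)$, where $D$ is the set of letters that may be repeated. The first call has $D=\mathrm{rep}(A)$. Calls with $|D\setminus\mathrm{rep}(A)|>d$ fail at once, and the first automaton found is returned.

Call the symbols outside $D$, including $\triangleright$ and $\triangleleft$, *simple*. We identify each of them with its unique vertex in $A$. A *segment* is a factor $bub'$ of a word in $\triangleright S\triangleleft$, where $b,b'$ are simple and $u\in D^*$. Let $b_0u_0$ be the suffix of $\triangleright w$ with $b_0$ simple and $u_0\in D^*$.

First, if $b_0\ne\triangleright$, call $\mathrm{try}(D\cup\{b_0\})$. Second, if $u_0\neq\varepsilon$, enumerate all triples $(H,\Pi,s_0)$ of the following kind:

- $H$ is a deterministic graph with labels from $D$, at most $k$ vertices per label, and surplus at most $d$.
- $\Pi$ is a set of pairs $(s,r)$ of a vertex of $H$ and an equally labeled state of $A$. Whenever $(s,r)\in\Pi$ and $s\to s'$ in $H$, there is an edge $r\to r'$ with $(s',r')\in\Pi$.
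- $s_0$ is a vertex of $H$ that does not see $e$ in $H$.

For each triple, extend $H$ by one vertex for each simple symbol and by the following edges.

- (a) Add $b\to b'$ for each segment $bb'$.
- (b) For $s\in H$ and simple $b'\neq\triangleright$, add $s\to b'$ if $(s,b')\ne(s_0,e)$ and every $r$ with $(s,r)\in\Pi$ sees $b'$.
- (c) For each factor $ba$ of a word in $\triangleright S$ with $b$ simple and $a\in D$, add one edge $b\to s$. Here, $s$ is any vertex of $H$ that satisfies three conditions:
  - $(s,r)\in\Pi$, where $r=b\cdot a$ in $A$;
  - $ub'$ is readable from $s$ for every segment $baub'$;
  - if $b=b_0$ and $u_0=au$, then $s\cdot u=s_0$.

The choices in (c) are independent of each other. If all of them can be made, prune the result and return it. Otherwise, pick one factor $ba$ without a choice and, if $b\ne\triangleright$, call $\mathrm{try}(D\cup\{b\})$.

*Running time.* We have $|D|\le2d$. Both $H$ and $A$ have at most $3d$ vertices with labels in $D$. So there are $2^{O(d^2)}$ triples, and the recursion has depth at most $d+1$.

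*Returned automata are correct.* The result is deterministic and belongs to $\mathcal A_{k,d}$. It accepts $S$, because it contains a path for every segment. The relation $\Pi$, together with the identity on simple symbols, matches each of its edges with an edge of $A$. So every word that it reads is readable in $A$. Finally, if $w$ is readable, it leads to $s_0$, which does not see $e$.

*The procedure succeeds when required.* Let $B$ be a refinement that reads $w$ but not $we$. Call $D$ *good* if $D\setminus\mathrm{rep}(A)\subseteq\mathrm{rep}(B)$. The first set is good, and good sets respect the size limit. It suffices to show that a call with a good set returns an automaton or makes a call with a larger good set.

This is clear if $b_0\in\mathrm{rep}(B)$. Otherwise, $B$ has only one vertex labeled $b_0$. If $u_0$ were empty, $b_0e$ would be a factor of a word in $\triangleright S\triangleleft$, as $A$ is pruned. Then $B$ would read $we$. So $u_0\neq\varepsilon$.

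Let $H$ be the subgraph of $B$ induced by the labels in $D$. Let $\Pi$ contain the pairs of states with labels in $D$ that are reached in $B$ and $A$ by a common word. Let $s_0$ be the state that $B$ reaches on $w$. As $\mathcal L(B)\subseteq\mathcal L(A)$, this triple is enumerated.

For the same reason, whenever $s\in H$ sees a simple symbol in $B$, rule (b) supplies the corresponding edge. Hence, if $b\notin\mathrm{rep}(B)$, the state $b\cdot a$ of $B$ is a valid choice in (c). So a factor $ba$ without a choice has $b\in\mathrm{rep}(B)$, and $D\cup\{b\}$ is good. □

*Proof of Theorem 14.* As $|R|\le d$, there are $2^{O(d^3)}N^{O(1)}$ calls of exclude. This gives the running time.

For correctness, we use the following observation.

> (∗) Let $B$ be a refinement of $A$. Let $v'$ be readable in $B$, and let it be empty or end in a letter outside $\mathrm{rep}(A)$. Then some sample prefix leads to the same vertices as $v'$ in both $A$ and $B$.

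Indeed, $B$ is pruned, so some sample prefix reaches the same vertex of $B$. In $A$, there is only one vertex with that label.

*Claim. At the start of round $j$, every refinement of $A$ reads all words $vx$ that $A$ reads, where $v$ is a sample prefix and $|x|\le j$.*

This is trivial for $j=0$. Assume it for $j$, and let $A$ and $A'$ be the automata before and after round $j$. Let $B$ be a refinement of $A'$, and hence of $A$. By the induction hypothesis, we only need to rule out that $A'$ reads a word $vue$ with $|u|=j$, while $B$ reads $vu$ but not $vue$.

If $u\in\mathrm{rep}(A)^j$, this word was tested in round $j$. At that time, $B$ was a refinement of the current automaton. By Lemma 16, the word was excluded, so $A'$ does not read it.

Otherwise, $u=u_1bu_2$ with $b\notin\mathrm{rep}(A)$. By (∗), we may replace $vu_1b$ by a sample prefix. As $|u_2e|\le j$, the induction hypothesis shows that $B$ reads $vue$. Both cases are contradictory. □ (for the Claim)

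Now let $A$ be the output. The claim holds for it with $j=2d(d+1)+1$. If $A$ is not descriptive, it has a refinement $B$ with a smaller language. Write a shortest word that is readable in $A$ but not in $B$ as $v'ue$, where $u\in\mathrm{rep}(A)^*$ and $v'$ is as in (∗).

By minimality, the pairs of states that $A$ and $B$ visit along $u$ are distinct. At most $2d$ states of $A$ have labels in $\mathrm{rep}(A)$, and $B$ has at most $d+1$ states per label. So $|u|\le2d(d+1)$. Replacing $v'$ by a sample prefix contradicts the claim. □

## 6 Expressions with Small Surplus

The problems in Theorem 9 and in the second part of Corollary 11 also become tractable when the surplus is bounded.

**Theorem 17** *For every fixed $d$, the following can be done in polynomial time. Given a DFA for a non-empty language $L$, decide whether $L$ has a deterministic expression with surplus at most $d$, and if so, compute one.*

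**Theorem 18** *For every fixed $d$, a polynomial-time algorithm learns the deterministic expressions with surplus at most $d$. Its characteristic samples have size polynomial in the number of letters.*

### 6.1 The Translation Algorithm

A deterministic expression for $L$ is *optimal* if it has the fewest positions, or equivalently, the least surplus.

Let $M(L)$ be the deterministic OA whose states are the pairs $(a,(wa)^{-1}L)$ with non-empty second component, where $w^{-1}L:=\{x\mid wx\in L\}$. It is computable in polynomial time from a DFA for $L$.

In a deterministic expression for $L$, all words that lead to a given position lead to the same state of $M(L)$. We call the position a *copy* of that state. Every state has a copy, and each copy sees one copy of each successor of the state. Hence, if the expression has surplus at most $d$, so has $M(L)$. In that case, at most $d$ states have several copies, and these have at most $2d$ copies in total.

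Connectivity in $M(L)$ refers to the undirected graph on its states.

**Definition 19** Say that $L_1$ *stops before* $L_2$ if no word $ua$ with $u\in L_1$ and $a\in\mathrm{first}(L_2)$ is a prefix of a word in $L_1$. A *decomposition* of $L$ is one of the following, where each *part* $L_i$ contains a non-empty word:

- a *union* $L=L_1\cup L_2$ with $\mathrm{first}(L_1)\cap\mathrm{first}(L_2)=\emptyset$;
- a *product* $L=L_1L_2$ or $L=L_1L_2\cup\{\varepsilon\}$, where $L_1$ stops before $L_2$;
- an *iteration* $L=L_1^+$ or $L=L_1^*$, where $\varepsilon\notin L_1$ and $L_1$ stops before itself.

It is *overlapping* if it has two parts that share a letter.

Deterministic expressions for the parts combine into a deterministic expression for $L$. The same holds for DFAs, so a proposed decomposition can be verified in polynomial time. A decomposition is *optimal* if optimal expressions for its parts combine into an optimal expression.

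The procedure $\mathrm{translate}(L,d)$ works as follows.

1. Fail if $d<0$ or if the surplus of $M(L)$ exceeds $d$. Answer directly if $L$ is $\{\varepsilon\}$, $\{a\}$ or $\{\varepsilon,a\}$.
2. Compute the list of decompositions from Lemma 21 below.
3. For every overlapping decomposition in the list, recurse on its parts with bound $d-1$.
4. If there are other decompositions in the list, select *one*, preferring a product $L=L_1L_2$. Recurse on its parts with bound $d$.
5. Return the smallest combined expression if its surplus is at most $d$. Otherwise, fail.

### 6.2 Proof of Theorem 17

The first lemma justifies the selection in step 4.

**Lemma 20** *Let $L=L_1L_2$ have a deterministic expression, where $L_1$ and $L_2$ share no letter. Then this product is optimal.*

*Proof.* We split a deterministic expression $\alpha$ for $L$ into expressions for the parts, without adding positions. Substituting $\varepsilon$ for the letters of $L_2$ only cuts off the ends of accepting paths. This gives a deterministic expression for $L_1$.

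For $L_2$, take a shortest word $u\in L_1$. Substitute $\varepsilon$ for the positions on the run of $u$, and $\emptyset$ for all other positions with letters of $L_1$. No proper prefix of $u$ is in $L_1$. So among the vertices of this run, only the last one can see $\triangleleft$ or a letter of $L_2$. The remaining accepting paths are thus the paths from that vertex to `snk` over letters of $L_2$. This gives a deterministic expression for $L_2$. □

**Lemma 21** *For fixed $d$, one can compute from $M(L)$ in polynomial time a list of decompositions with the following property. If $L$ has a deterministic expression with surplus at most $d$ and is not answered in step 1, the list contains an optimal decomposition. If $M(L)$ is disconnected, the list consists of a single union.*

*Proof.* If $M(L)$ is disconnected, split off the words whose runs lie in one component. Put $\varepsilon$ in both parts if $\varepsilon\in L$. This union is optimal, since substituting $\emptyset$ for the copies of either group of states splits any expression for $L$ accordingly.

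Now let $M(L)$ be connected. Take an optimal expression $\alpha$ and eliminate $\varepsilon$ from it. Up to an outer $?$, it has one of three forms. For each form, we give polynomially many candidates. The list consists of all candidates that are decompositions.

*Case 1: $\gamma^+$.* We use the star normal form ([4]; see also [8, Lemma 30]). Without changing the positions or the non-empty accepting paths of $\gamma^+$, one can ensure that $\gamma$ is not nullable and creates no edge from $\mathrm{last}(\gamma)$ to $\mathrm{first}(\gamma)$. By determinism, $\mathcal L(\gamma)$ then stops before itself, and we have an optimal iteration.

The part of an iteration is unique. It consists of the non-empty words of $L$ that have no prefix $ua$ with $u\in L\setminus\{\varepsilon\}$ and $a\in\mathrm{first}(L)$. So there is one candidate. It is obtained from $M(L)$ by deleting the edges from final states to letters of $\mathrm{first}(L)$.

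*Case 2: $\gamma\delta$.* Put $L_1:=\mathcal L(\gamma)$, $L_2:=\mathcal L(\delta)$, $F:=\mathrm{first}(L_2)$ and $L':=L_1L_2$. Then $L'$ is $L$ or $L\setminus\{\varepsilon\}$.

Choose a strongly connected component $O$ of positions of $\gamma$ from which no other position of $\gamma$ is reachable. It contains some $q\in\mathrm{last}(\gamma)$. The words accepted from $q$ that are empty or begin in $F$ form $L_2$. So $L_2$ is determined by $F$ and the state of which $q$ is a copy.

Every position that $q$ sees lies in $O$ or in $\mathrm{first}(\delta)$. Let $x$ be a letter that $q$ sees and that occurs only once in $\alpha$.

- If $O$ contains a letter $y$ that occurs only once in $\alpha$, then $x\in F$ exactly if the state of $y$ is not reachable from the state of $x$ in $M(L)$, by a path of length zero or more.
- If there is no such $y$, then $x\in F$.

At most $d$ letters occur more than once. By trying all states, all choices of $y$ and all corrections in at most $d$ letters, we obtain polynomially many candidates for $L_2$.

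It remains to determine $L_1$. Call $u$ *complete* if $uL_2\subseteq L'$. We claim that $L_1$ consists of the complete words that have no prefix $u'a$ with $u'$ complete and $a\in F$.

Let $x$ be a shortest word in $L_2$. If $u$ is complete, factorizing $ux\in L_1L_2$ shows that either $u\in L_1$, or $u$ has a prefix $u'a$ with $u'\in L_1$ and $a\in F$. As all words in $L_1$ are complete, this gives one inclusion. It also shows that a word with a prefix $u'a$, where $u'$ is complete and $a\in F$, has such a prefix with $u'\in L_1$. Such a word is not in $L_1$, as $L_1$ stops before $L_2$. This gives the other inclusion.

Completeness only depends on the vertex that $u$ reaches in $M(L')$. So an automaton for $L_1$ is computable in polynomial time.

*Case 3: $\gamma\mid\delta$.* We put $\varepsilon$ in both parts if $\varepsilon\in L$. It then suffices to find the partition of $\mathrm{first}(L)$.

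Let $R$ be the set of states with copies in both $\gamma$ and $\delta$. It is non-empty, as $M(L)$ is connected. It has at most $d$ elements and contains all states that its elements see. Call the copies of these states *shared*, and all other positions *private*. There are at most $2d$ shared positions, and a position that sees a private position is private.

Consider the connected components of $M(L)-R$. The copies of each component lie on one side of the union. At most $d$ components contain a state with several copies. For each other component $K$, identify $K$ with its set of copies, and define a subexpression $\eta_K$ as follows.

- If $K$ lies inside some subexpression $\eta^+$, let $\eta_K$ be the maximal one. It is strongly connected, so its positions are exactly $K$.
- Otherwise, let $\eta_K$ be the smallest subexpression that contains $K$. As $K$ is connected, it is a letter or a concatenation $\eta\eta'$ with positions of $K$ on both sides. In the latter case, $\mathrm{first}(\eta')$ contains a private position, and every position of $\eta$ leads to it. Every private position of $\eta'$ is reached from $\mathrm{last}(\eta)$ through private positions.

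In both cases, all private positions of $\eta_K$ belong to $K$. Hence, the $\eta_K$ are disjoint, and at most $2d$ of them contain a shared position. Call $K$ *plain* if $\eta_K$ is defined and contains none. At most $3d$ components are not plain.

A plain component is entered only from `src`. Its *exit set* is the set of vertices in $R\cup\{\mathtt{snk}\}$ that it sees in $M(L)$. Among the plain components with a given exit set, choose one, $K$, with $\eta_K$ nullable if possible. For every other one, $K'$, add $\eta_{K'}$ as an alternative to $\eta_K$. Replace its old occurrence by $\varepsilon$ if it is nullable, and by $\emptyset$ otherwise.

No surrounding subexpression changes its nullability. Thus, the only effect on the position automaton is that the edges leaving $K'$ are redirected to other copies of the same states. Determinism and the language are preserved. By optimality, no position becomes useless, so both sides of the union still contain their shared positions.

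We may therefore assume that plain components with equal exit sets lie on the same side. The partition of $\mathrm{first}(L)$ is then determined by

- the set $R$,
- the at most $3d$ components that are not plain, and a side for each of them,
- a side for each of the at most $2^{d+1}$ exit sets, and
- a side for each successor of `src` in $R$.

For fixed $d$, these are polynomially many choices. □

*Proof of Theorem 17.* We treat the running time first, and then correctness.

*Running time.* Let $n$ be the number of letters. A call in step 4 either splits the alphabet or passes to the part of an iteration. Such a part stops before itself, so it has no iteration. Hence, step 4 generates $O(n)$ calls with the same bound $d$. Each call that passes step 1 has an automaton with at most $n+d$ states and makes polynomially many calls with bound $d-1$. By induction on $d$, the running time is polynomial.

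*Correctness.* Every returned expression is deterministic and defines $L$. Suppose that $L$ has a deterministic expression with surplus at most $d$. We show by induction on the recursion that an optimal one is returned.

By Lemma 21, the list contains an optimal decomposition. If it is overlapping, each part needs surplus at most $d-1$, and step 3 succeeds. Otherwise, we show that the decomposition selected in step 4 is optimal.

This is clear if $M(L)$ is disconnected. If it is connected, all unions are overlapping. A selected product $L=L_1L_2$ is optimal by Lemma 20. If there is no such product to select, the non-overlapping decompositions in the list are iterations, or products with $L_1L_2=L\setminus\{\varepsilon\}$.

These two kinds exclude each other. In an iteration, every letter can occur after every letter, whereas in the product, no letter of $L_1$ occurs after one of $L_2$. The iteration is unique. By Lemma 20, applied to $L\setminus\{\varepsilon\}$, all the products yield the same number of positions. So the selected decomposition is optimal. □

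### 6.3 Proof of Theorem 18

Given $S$, run `Sample2Koa` with $k=d+1$, and apply Theorem 17 to the result. If there is no suitable expression, return the SORE $\Sigma^*$.

The characteristic sample follows the idea of conformance testing [6]. Let $\alpha$ be the target and $A:=\mathrm{Pos}(\alpha)$. For each vertex $r\neq\mathtt{snk}$, fix a shortest word $v_r$ that leads to $r$. For each readable word $v_rx$ with $|x|\le d(d+1)+1$, put into $S_\alpha$ a shortest $w\in\mathcal L(\alpha)$ such that $v_rx$ is a prefix of $w\triangleleft$. For fixed $d$, this sample has polynomial size.

Let $B\in\mathcal A_{d+1,d}$ accept $S_\alpha$. Consider the pairs of vertices that are reached in $A$ and $B$ by a common word over $\Sigma$. Call those reached by the words $v_r$ *basic*. If a letter labels $n_a$ states of $A$ and $m_a$ states of $B$, it contributes at most $n_a(m_a-1)$ other pairs. In total, at most $d(d+1)$ pairs are not basic.

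Hence, every pair is reached by some $v_rx$ with $|x|\le d(d+1)$. By the choice of $S_\alpha$, its vertex in $B$ sees every symbol that its vertex in $A$ sees. It follows that $\mathcal L(\alpha)\subseteq\mathcal L(B)$.

If $S_\alpha\subseteq S\subseteq\mathcal L(\alpha)$, then $\mathcal L(\alpha)$ is therefore the least language of $\mathcal A_{d+1,d}$ that contains $S$. By Theorem 14, `Sample2Koa` returns an automaton for it, and by Theorem 17, the translation succeeds. □

## 7 Conclusions and Further Work

Unless $\mathsf P=\mathsf{NP}$, descriptive deterministic $k$-OAs and $k$-OREs can be computed efficiently from samples only for $k=1$. Thus, the algorithms of [8] cannot be extended by raising $k$. A bound on the surplus does permit efficient learning, both of descriptive automata and, given enough data, of exact expressions.

Two cases are not settled here. The first is Question 1 for $k=2$. Theorem 12 gives hardness when the input is a sample, and hence when it is an arbitrary DFA. The proof does not apply when the input must itself be a deterministic 2-OA.

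The second is the computation of descriptive *expressions* of bounded surplus from arbitrary samples. Whenever the translation in Section 6.3 succeeds, its output is descriptive, because it is minimal even among automata. When it fails, further generalization is needed, and we do not know how to keep that step minimal. It would also be interesting to know whether the exponent in Theorem 17 can be made independent of $d$.
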